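# The Dimension-free Complexity of Variational Inequalities with Sums of Lipschitz Pseudomonotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study variational inequalities on a closed convex subset of a ball of radius $R$ in a Hilbert space. The operator $F$ is a sum of any number of pseudomonotone operators whose Lipschitz constants add up to $L$. Such a sum is in general not pseudomonotone. For the regularized operator $F+\mu I$, with $\kappa=L/\mu\ge1$, a randomized projection method that uses the summands finds a minimum-norm solution, up to $\delta$ in residual and in the value of the norm, with $(R/\delta)^{O(\kappa^2)}$ evaluations. For $F$ itself, a deterministic method that does not know the summands reaches the gap $\varepsilon LR^2$ with $\exp(O(\varepsilon^{-2}\ln^2(2/\varepsilon)))$ evaluations. Neither bound depends on the dimension or on the number of summands, and no weak continuity is assumed. When the number of summands is unrestricted, we prove the lower bounds $(R/\delta)^{\Omega(\kappa^2)}$ and $\exp(\Omega(\varepsilon^{-2}))$ for large $\kappa$ and small $\delta/R$ and $\varepsilon$. We also obtain a dimension-free additive approximation scheme for the global minimization of sums of pseudoconvex functions with Lipschitz gradients.

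**Keywords** Variational inequality problem · Sum of pseudomonotone operators · Minimum-norm solution · Oracle complexity · Lower bound

**Mathematics Subject Classification** 47J20 · 65K15 · 90C26 · 90C60

## 1 Introduction

Let $H$ be a real Hilbert space, let $C\subset H$ be nonempty, closed and convex, and let $F:H\to H$ be Lipschitz continuous. The variational inequality $VI(C,F)$ asks for $x^*\in C$ with

$$\langle Fx^*,x-x^*\rangle\ge0\quad\forall x\in C.\tag{1}$$

We write $Sol(C,F)$ for its set of solutions.

The pseudomonotone case is well developed. The extragradient method of Korpelevich (1976) reaches accuracy $\varepsilon$ in $O(\varepsilon^{-2})$ steps in every dimension, see Dang and Lan (2015). Thong et al. (2023) combined a subgradient extragradient step with the shrinking step

$$u_n=(1-\gamma_n)(x_n+\theta_n(x_n-x_{n-1})).\tag{2}$$

They proved strong convergence to the minimum-norm solution when $\|F\|$ is weakly lower semicontinuous, which they call the $*$-property.

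Pseudomonotonicity, however, does not survive addition. Even the Tikhonov regularization $F+\mu I$ can lose it (Tam et al. 2008). Two test problems of Thong et al. (2023) lead directly to sums. A Nash–Cournot operator is a sum of three pseudomonotone operators, and a fractional program with several ratios has one summand for each ratio. For such operators the inequality $\langle Fx,x-x^*\rangle\ge0$, on which the methods above rest, fails in general. The recent surjectivity theorems of Brito et al. (2026) also start from an inequality of this type.

If one keeps only Lipschitz continuity, the known results are negative. The number of evaluations grows exponentially with the dimension (Hirsch et al. 1989, Rubinstein 2016). In infinite dimension even approximate solutions may not exist (Lin and Sternfeld 1985).

We therefore ask whether sums of pseudomonotone operators can be handled at a cost independent of the dimension, and what that cost is. Let $C$ lie in the ball of radius $R$ about the origin. Let $F=F_1+\dots+F_k$, where $F_i$ is pseudomonotone and $L_i$-Lipschitz, and put $L=\sum_iL_i$. We prove the following.

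- For $0<\mu\le L$ and $\kappa=L/\mu$, the set $Sol(C,F+\mu I)$ is nonempty and compact, with box dimension $O(\kappa^2)$. Given the summands, a $\delta$-minimum-norm solution (Definition 3.3) is found with probability $0.95$ using $(R/\delta)^{O(\kappa^2)}$ evaluations (Theorem 3.1).
- Using values of $F$ alone, a point of gap at most $\varepsilon LR^2$ for (1) is found with $\exp(O(\varepsilon^{-2}\ln^2(2/\varepsilon)))$ evaluations (Theorem 4.2).
- For unrestricted $k$, the first exponent is optimal up to a constant and the second up to the logarithmic factor (Theorems 5.3 and 5.4).

To our knowledge, no dimension-free bound for this class has been published. The constant $L$ may be much larger than the Lipschitz constant of $F$. Our absolute constants are not optimized, and we claim no optimality for a fixed small $k$.

The starting point is the step in Thong et al. (2023) where the $*$-property is used. There, following Vuong (2018), a test point is moved along $Fq/\|Fq\|^2$, and the $*$-property keeps this move small. We apply such a move to differences of operator values. The size of $Fq$ then drops out, and the resulting inequality can be added over the summands.

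Sect. 2 contains this inequality and other tools. Sect. 3 treats minimum-norm solutions, and Sect. 4 treats unknown summands. The lower bounds are in Sect. 5 and two applications are in Sect. 6.

## 2 Preliminaries

We write $B$ for the closed unit ball, $P_C$ for the metric projection, $t_+=\max\{t,0\}$ and $(u\otimes u)h=\langle u,h\rangle u$. The letter $c$ denotes positive absolute constants, which may differ between statements.

**Definition 2.1** An operator $A$ is *pseudomonotone* on a set if, for all $x,y$ in that set,
$$\langle Ay,x-y\rangle\ge0\ \Longrightarrow\ \langle Ax,x-y\rangle\ge0.$$

A monotone operator multiplied by a positive function is pseudomonotone.

**Definition 2.2** The *gap* of $x\in C$ is $\operatorname{gap}(x)=\sup_{w\in C}\langle Fx,x-w\rangle$. A *call* at $x$ returns $F_1x,\dots,F_kx$. An *evaluation of $F$* returns only their sum.

**Lemma 2.1** *Let $x\in C$, $y,v,g\in H$, $\lambda>0$ and $w=P_C(y-\lambda v)$. If $\langle g,w-x\rangle\ge0$, then*
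$$\|w-x\|\le\|y-x-\lambda(v-g)\|.$$

*Proof* Add $\lambda\langle g,w-x\rangle\ge0$ to $\langle y-\lambda v-w,w-x\rangle\ge0$. This gives $\|w-x\|^2\le\langle y-x-\lambda(v-g),w-x\rangle$. ∎

**Lemma 2.2** *Let $A:H\to H$ be pseudomonotone and $\ell$-Lipschitz, and let $y\in H$. Put $u=Ay/\|Ay\|$, with $u=0$ if $Ay=0$. Then*
$$\langle Ax-Ay,x-y\rangle\ge-2\ell\,|\langle u,x-y\rangle|\,\|x-y\|\quad\forall x\in H.$$

*Proof* Let $a=\langle u,x-y\rangle$ and $x'=x-au$. Then $\langle Ay,x'-y\rangle=0$, so pseudomonotonicity gives $\langle Ax'-Ay,x'-y\rangle\ge0$. Also $\|x-x'\|\le|a|$ and $\|x'-y\|\le\|x-y\|$. Hence
$$\begin{aligned}\langle Ax-Ay,x-y\rangle&=\langle Ax-Ax',x-y\rangle+\langle Ax'-Ay,x'-y\rangle+a\langle Ax'-Ay,u\rangle\\&\ge-2\ell|a|\,\|x-y\|.\qquad∎\end{aligned}$$

We use three classical results.

**Lemma 2.3**

(i) (Kakutani 1941) *A set-valued self-map of a nonempty compact convex subset of $\mathbb R^n$, with closed graph and nonempty convex values, has a fixed point.*

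(ii) (McShane 1934) *A real $\ell$-Lipschitz function on a subset of a metric space has an $\ell$-Lipschitz extension to the whole space.*

(iii) (Hoeffding 1963) *If $v$ is uniformly distributed on $\{\pm d^{-1/2}\}^d$, $\|x\|\le1$ and $\beta>0$, then $\mathbb P(\langle x,v\rangle\ge\beta)\le e^{-\beta^2d/2}$.*

## 3 Main results

Our standing assumptions are as follows.

**Condition 1** The set $C$ is nonempty, closed and convex, and $C\subset RB$.

**Condition 2** $F=F_1+\dots+F_k$, where each $F_i:H\to H$ is pseudomonotone and $L_i$-Lipschitz, and $L=\sum_iL_i>0$.

**Condition 3** $0<\mu\le L$ and $0<\delta\le R/2$.

Put $\kappa=L/\mu$, $G=F+\mu I$ and $S_\mu=Sol(C,G)$. The operator $G$ is $2L$-Lipschitz. For $x\in C$ let
$$q(x)=P_C(x-L^{-1}Gx),\qquad r(x)=\|x-q(x)\|.$$
Then $r(x)=0$ exactly when $x\in S_\mu$.

Let $p_i=L_i/L$ and $u_i(y)=F_iy/\|F_iy\|$, with $u_i(y)=0$ if $F_iy=0$. Define the seminorm
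$$[h]_y=\sum_{i=1}^kp_i\,|\langle u_i(y),h\rangle|.$$
Adding the inequalities of Lemma 2.2, we obtain for all $x,y$

$$\langle Gx-Gy,x-y\rangle\ge\mu\|x-y\|^2-2L\|x-y\|\,[x-y]_y.\tag{3}$$

**Lemma 3.4** *Under Conditions 1–3 the following hold.*

(i) *If $x_n\in C$ and $r(x_n)\to0$, then a subsequence converges in norm to a point of $S_\mu$.*

(ii) *$S_\mu$ is nonempty and compact.*

(iii) *$\operatorname{gap}(q(x))\le6LR\,r(x)+2\mu R^2$ for all $x\in C$.*

*Proof* If $x_n\rightharpoonup x$, then $[x_n-x]_x\to0$ and $\langle Gx,x_n-x\rangle\to0$. So (3) yields

$$x_n\rightharpoonup x,\quad\limsup_{n\to\infty}\langle Gx_n,x_n-x\rangle\le0\quad\Longrightarrow\quad x_n\to x.\tag{4}$$

This is the condition $(S)_+$, see Browder (1983). For $x,w\in C$ the projection inequality gives

$$\langle Gx,q(x)-w\rangle\le L\langle x-q(x),q(x)-w\rangle\le2LR\,r(x).\tag{5}$$

*i.* Pass to a subsequence with $x_n\rightharpoonup x\in C$. By (5),
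$$\langle Gx_n,x_n-x\rangle\le(\|Gx_n\|+2LR)\,r(x_n)\to0.$$
Thus $x_n\to x$ by (4), and $r(x)=0$.

*ii.* Compactness follows from (i). For existence, let $C_0$ consist of one point of $C$. Given the polytope $C_n$, take a fixed point $x_n$ of $P_{C_n}(I-G)$, so that $x_n\in Sol(C_n,G)$. Put $C_{n+1}=\operatorname{conv}(C_n\cup\{q(x_n)\})$.

Let $D$ be the closure of $\bigcup_nC_n$. Since $G$ is bounded on $C$, we have $\limsup_n\langle Gx_n,x_n-w\rangle\le0$ for every $w\in D$. A subsequence converges weakly to some $x\in D$, and by (4) it converges in norm. Then $q(x)\in D$, and so $L\,r(x)^2\le\langle Gx,x-q(x)\rangle\le0$.

*iii.* Combine (5) with $\|Fq(x)-Gx\|\le2L\,r(x)+\mu R$ and $\|q(x)-w\|\le2R$. ∎

The set $S_\mu$ need not be convex or connected, but it has elements of least norm.

**Definition 3.3** A point $x\in C$ is a *$\delta$-minimum-norm solution* if
$$r(x)\le\delta\quad\text{and}\quad\|x\|\le\min_{z\in S_\mu}\|z\|+\delta.$$

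Our first method keeps a shrinking factor as in (2) and adds a random move along one normalized summand.

**Algorithm 3.1**

**Initialization:** Put
$$\gamma=2^{-12}\kappa^{-2},\qquad\tau=\gamma/\mu,\qquad T=\lceil2/\gamma\rceil,\qquad m=\lceil\log_2(4R/\delta)\rceil.$$

**Iterative Steps:** A *run* starts at $x_0=P_C(0)$ and performs the following for $n=0,\dots,mT-1$.

**Step 1.** Independently draw an index $i_n$ with $\mathbb P(i_n=i)=p_i$ and a fair sign $\sigma_n\in\{-1,1\}$.

**Step 2.** With $\rho_n=4R\,2^{-\lfloor n/T\rfloor}$, compute
$$x_{n+1}=P_C\big((1-\gamma)x_n-\tau Fx_n+2\tau L\rho_n\sigma_nu_{i_n}(x_n)\big).$$

**Output:** Make $3\cdot2^{m(T+1)}$ independent runs. Among the end points with $r(x_{mT})\le\delta$, return one of least norm. If there is none, report failure.

**Theorem 3.1** *Suppose that Conditions 1–3 are satisfied.*

(i) *For every $z\in S_\mu$, a run satisfies $\|x_{mT}-z\|\le2^{-m}R$ with probability at least $2^{-m(T+1)}$.*

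(ii) *Algorithm 3.1 uses at most $(R/\delta)^{c\kappa^2}$ calls and projections. With probability at least $0.95$ it returns a $\delta$-minimum-norm solution.*

(iii) *If $\delta_j\to0$ and $x^{(j)}$ is a $\delta_j$-minimum-norm solution, then the distance from $x^{(j)}$ to the set of minimum-norm elements of $S_\mu$ tends to zero.*

(iv) *The upper box dimension of $S_\mu$ is at most $T+1\le c\kappa^2$.*

*Proof* Fix $z\in S_\mu$ and put $h_n=x_n-z$. We compare a run with the *steered* process. It uses the same random indices, but takes $\sigma_n=-1$ if $\langle u_{i_n}(x_n),h_n\rangle>0$ and $\sigma_n=1$ otherwise. We divide the argument into four claims.

**Claim 1.** In the steered process, if $\|h_n\|\le\rho_n$, then

$$\mathbb E\big(\|h_{n+1}\|^2\mid x_0,\dots,x_n\big)\le(1-2\gamma)\|h_n\|^2+2^{-8}\gamma\rho_n^2.\tag{6}$$

We have $(1-\gamma)x_n-\tau Fx_n=x_n-\tau Gx_n$. Lemma 2.1 with $g=Gz$ gives
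$$\begin{aligned}\|h_{n+1}\|^2&\le\|h_n-\tau(Gx_n-Gz)+2\tau L\rho_n\sigma_nu_{i_n}(x_n)\|^2\\&\le\|h_n\|^2-2\tau\langle Gx_n-Gz,h_n\rangle-4\tau L\rho_n|\langle u_{i_n}(x_n),h_n\rangle|+16\tau^2L^2\rho_n^2.\end{aligned}$$
By (3) with $y=x_n$, the second term is at most $-2\gamma\|h_n\|^2+4\tau L\rho_n[h_n]_{x_n}$. The third term has conditional mean $-4\tau L\rho_n[h_n]_{x_n}$, so the seminorms cancel. Finally $16\tau^2L^2=16\gamma^2\kappa^2=2^{-8}\gamma$.

**Claim 2.** Consider a block of $T$ steps on which $\rho_n=\rho$ is constant. If the steered process starts the block within $\rho/4$ of $z$, it ends the block within $\rho/8$ of $z$ with probability at least $1/2$.

Number the steps of the block from zero. Put $W_n=\|h_n\|^2/\rho^2$, and let $\zeta$ be the first $n$ with $W_n>1$. By (6) and $\gamma T\le3$,
$$\mathbb P(\zeta\le T)\le\mathbb E\,W_{\min\{T,\zeta\}}\le2^{-4}+3\cdot2^{-8}<\tfrac14.$$
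The numbers $b_n=\mathbb E(W_n\mathbf 1_{\{\zeta>n\}})$ satisfy $b_{n+1}\le(1-2\gamma)b_n+2^{-8}\gamma$. Hence
$$b_T\le e^{-4}2^{-4}+2^{-9}\le2^{-8}.$$
Markov's inequality gives $\mathbb P(\zeta>T,\ W_T>2^{-6})\le1/4$, which proves the claim.

**Claim 3.** Assertion (i) holds.

The starting point and the indices of a block determine the steered signs. The actual signs are independent of these data, so they all agree with the steered signs with conditional probability $2^{-T}$. By Claim 2, a run with $\|h_{jT}\|\le2^{-j}R$ therefore has $\|h_{(j+1)T}\|\le2^{-j-1}R$ with conditional probability at least $2^{-T-1}$. Since $\|h_0\|=\|P_C(0)-P_Cz\|\le R$, (i) follows by induction on $j$.

**Claim 4.** Assertions (ii)–(iv) hold.

Let $z$ have least norm in $S_\mu$. By (i), with probability at least $1-e^{-3}>0.95$ some end point $x$ satisfies $\|x-z\|\le\delta/4$. Lemma 2.1 gives $\|q(x)-z\|\le3\|x-z\|$, so $r(x)\le\delta$. The output then has residual at most $\delta$ and norm at most $\|x\|\le\|z\|+\delta$.

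Each run uses at most $mT+2$ calls and as many projections. Since $T\le c\kappa^2$ and $m\le4\log_2(R/\delta)$, we obtain (ii).

Assertion (iii) follows by applying Lemma 3.4(i) to arbitrary subsequences.

Finally, take points of $S_\mu$ at mutual distances greater than $2^{1-m}R$. The corresponding events in (i) are disjoint, so there are at most $2^{m(T+1)}$ such points. Letting $m\to\infty$ gives (iv). ∎

**Remark 3.1** Let $0<\varepsilon\le1$, and take $\mu=\varepsilon L/4$ and $\delta=\varepsilon R/12$. By Lemma 3.4(iii), $r(x)\le\delta$ implies $\operatorname{gap}(q(x))\le\varepsilon LR^2$. So Algorithm 3.1 solves (1) to this accuracy with $\exp(c\varepsilon^{-2}\ln(2/\varepsilon))$ calls.

An exact solution of (1) may not exist. Let $U$ be the right shift on $\ell_2$, let $C=B$, and put
$$Fx=(x-Ux-2e_1)+(1+\|x\|)e_1.$$
Both summands are pseudomonotone. Moreover $F=I-V$, where $Vx=Ux+(1-\|x\|)e_1$ maps $B$ into $B$ and has no fixed point, as in Kakutani (1943). Thus $\operatorname{gap}(x)\ge\|x-Vx\|^2>0$ on $B$.

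**Remark 3.2** It suffices that the $F_i$ be pseudomonotone and $L_i$-Lipschitz on $C+d_0B$ for some $d_0>0$, provided each $L_i$ is replaced by $L_i\max\{1,R/d_0\}$. Indeed, Sects. 3 and 4 use the operators and Lemma 2.2 only at points $x,y\in C$. If $|a|\le d_0$, the proof of that lemma is unchanged. If $|a|>d_0$, then
$$\langle Ax-Ay,x-y\rangle\ge-\ell\|x-y\|^2\ge-2\ell(R/d_0)|a|\,\|x-y\|.$$

Searching over short sequences of choices is familiar from Ben-David and Simon (2000) and Lipton et al. (2003). Deducing a dimension bound from contraction modulo finitely many directions is the idea of Ladyzhenskaya (1982). In our setting the directions change from point to point.

## 4 Complexity with Unknown Summands

We now assume that only $F$ can be evaluated and that only $L$ is known about the decomposition. The method learns the seminorms $[\,\cdot\,]_y$ from observed failures of monotonicity.

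Let $\mathcal Q$ be the set of self-adjoint positive semidefinite operators of trace at most one. It is closed and convex in the Hilbert space of Hilbert–Schmidt operators. Let $\Pi$ be the projection onto $\mathcal Q$ in that space. The unknown operator
$$Q_y=\sum_{i=1}^kp_i\,u_i(y)\otimes u_i(y)$$
belongs to $\mathcal Q$, and $[h]_y^2\le\langle Q_yh,h\rangle$. Put $\theta=1/(8\kappa)$. For $h=y-x$, inequality (3) gives

$$\langle Gy-Gx,h\rangle<\tfrac\mu2\|h\|^2\quad\Longrightarrow\quad\langle Q_yh,h\rangle>4\theta^2\|h\|^2.\tag{7}$$

For $E\in\mathcal Q$, fix an orthonormal basis $\mathcal E(E)$ of eigenvectors for the eigenvalues that are at least $\theta^2$. It has at most $\theta^{-2}$ elements.

The method builds a tree. Each node carries a point $y\in C$ and an estimate $E\in\mathcal Q$ of $Q_y$. A pair $(x,g)$ is *compatible* with the node $(y,E)$ if, with $h=y-x$, both of the following hold:

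$$\|Gy-g\|\le2L\|h\|,\tag{8}$$

$$\langle Gy-g,h\rangle\ge\tfrac\mu2\|h\|^2\quad\text{or}\quad\langle Eh,h\rangle\ge2\theta^2\|h\|^2.\tag{9}$$

**Algorithm 4.2**

**Initialization:** Put $\rho_n=R(1-\theta^2)^{n/2}$ and $N=\lceil2\theta^{-2}\ln(4R/\delta)\rceil$. The root has level $0$ and point $P_C(0)$. Whenever a node is created, set its estimate to $0$ and evaluate $G$ at its point.

**Step 1.** Keeping all existing nodes, complete the tree so that each node $(y,E)$ of level $n<N$ has children at the points
$$P_C(y-\theta L^{-1}Gy)\qquad\text{and}\qquad P_C(y\pm\theta\rho_ne),\quad e\in\mathcal E(E).$$

**Step 2.** If some node has $r(y)\le\delta$, return $y$.

**Step 3.** Let $D$ be the convex hull of the points $y$ and $q(y)$ of all nodes. Let $W$ be the linear span of $D$ and of the values $Gy$ at all nodes. For $x\in D$, let $K(x)$ be the set of $g\in W$ for which $(x,g)$ is compatible with every node. Choose $x\in D$ with $K(x)=\emptyset$, and evaluate $Gx$.

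**Step 4.** Choose a node $(y,E)$ at which (9) fails for $g=Gx$. With $\hat h=(y-x)/\|y-x\|$, replace $E$ by $\Pi(E+2\theta^2\,\hat h\otimes\hat h)$. Return to Step 1.

**Theorem 4.2** *Under Conditions 1–3, Algorithm 4.2 is well defined. It returns $y\in C$ with $r(y)\le\delta$ after at most*
$$(R/\delta)^{c\kappa^2\ln(2\kappa)}$$
*evaluations of $F$. In particular, for $0<\varepsilon\le1$, a point of gap at most $\varepsilon LR^2$ is found with at most $\exp(c\varepsilon^{-2}\ln^2(2/\varepsilon))$ evaluations of $F$.*

*Proof* **Claim 1.** Whenever Step 3 is reached, $K(x)=\emptyset$ for some $x\in D$.

Suppose not. The space $W$ is finite-dimensional. The map $K$ has closed graph and convex values, and by (8) its values lie in a fixed closed ball $B'$ of $W$. Apply Lemma 2.3(i) to
$$(x,g)\mapsto\{P_D(x-g)\}\times K(x)$$
on $D\times B'$. We obtain $x\in D$ and $g\in K(x)$ with

$$\langle g,w-x\rangle\ge0\quad\forall w\in D.\tag{10}$$

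We show that every level $n\le N$ contains a node within $\rho_n$ of $x$. This holds at the root, because $\|P_C(0)-x\|\le\|x\|\le R$. Let $(y,E)$ have level $n<N$, and suppose that $h=y-x$ satisfies $\|h\|\le\rho_n$.

If the first alternative in (9) holds, take the child $w=P_C(y-\theta L^{-1}Gy)$. By (8), (10) and Lemma 2.1,
$$\|w-x\|^2\le(1-\theta/\kappa+4\theta^2)\|h\|^2=(1-4\theta^2)\|h\|^2\le\rho_{n+1}^2.$$

Otherwise $h\ne0$ and $\langle Eh,h\rangle\ge2\theta^2\|h\|^2$. The eigenvalues below $\theta^2$ contribute at most $\theta^2\|h\|^2$ to this quantity, and the remaining eigenvalues add up to at most one. So $|\langle e,h\rangle|\ge\theta\|h\|$ for some $e\in\mathcal E(E)$. One of the children $w=P_C(y\pm\theta\rho_ne)$ then satisfies
$$\|w-x\|^2\le\|h\|^2-2\theta^2\rho_n\|h\|+\theta^2\rho_n^2\le(1-\theta^2)\rho_n^2=\rho_{n+1}^2.$$
The second inequality holds because the middle expression is convex in $\|h\|\in[0,\rho_n]$, so only the two end values need checking.

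At level $N$ we get a node with $\|y-x\|\le\rho_N\le\delta/4$. Since $q(y)\in D$, (8), (10) and Lemma 2.1 give $\|q(y)-x\|\le3\|y-x\|$. Hence $r(y)\le\delta$, and the algorithm would have stopped in Step 2. This is a contradiction.

**Claim 2.** The node required in Step 4 exists.

The vector $g=P_WGx$ satisfies (8) at every node, because $Gy\in W$. As $K(x)$ is empty, (9) fails at some node, and then $y\ne x$. Since $y-x\in W$, condition (9) is the same for $g$ and for $Gx$.

**Claim 3.** Each node is updated at most $1/(4\theta^4)$ times.

At an update $\langle E\hat h,\hat h\rangle<2\theta^2$, while $\langle Q_y\hat h,\hat h\rangle>4\theta^2$ by (7). In the Hilbert–Schmidt norm,
$$\begin{aligned}\|\Pi(E+2\theta^2\hat h\otimes\hat h)-Q_y\|^2&\le\|E-Q_y\|^2-4\theta^2\langle(Q_y-E)\hat h,\hat h\rangle+4\theta^4\\&\le\|E-Q_y\|^2-4\theta^4.\end{aligned}$$
Initially $\|E-Q_y\|^2=\|Q_y\|^2\le1$. This is a perceptron-type mistake bound, compare Novikoff (1962).

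**Claim 4.** The stated bounds hold.

Each update gives a node at most $2\theta^{-2}$ new children. So a node never has more than $1+\theta^{-6}/2\le\theta^{-6}$ children, and there are at most $2\theta^{-6N}$ nodes. Every evaluation belongs to the creation or the update of a node. The algorithm therefore stops after at most
$$2\theta^{-6N}\big(1+\tfrac14\theta^{-4}\big)\le\theta^{-6N-4}$$
evaluations, which is the first bound. The second follows with the parameters of Remark 3.1. ∎

**Remark 4.3** Theorem 4.2 counts evaluations only. The choice of $x$ in Step 3 is a finite-dimensional problem in data already collected, and we do not bound its arithmetic cost. Algorithm 3.1 has no such step.

## 5 Lower Bounds

In this section an algorithm may be randomized and may make calls anywhere in the space. It knows $C$, $\mu$ and all the $L_i$. Its cost is the worst-case number of calls. The hard problems are built with the following observation.

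**Lemma 5.5** *Let $A=(f_1,\dots,f_n):\mathbb R^n\to\mathbb R^n$, where $f_l>-M$ and $f_l$ is $\ell_l$-Lipschitz. Then $A$ is a sum of $n+1$ pseudomonotone operators whose Lipschitz constants add up to $\sum_l\ell_l$. Their values at $x$ are determined by $Ax$ and $M$.*

*Proof* Take the operators $x\mapsto(f_l(x)+M)e_l$ and the constant operator $-M\sum_le_l$. ∎

**Theorem 5.3** *There are absolute constants $c,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$ and $\delta\le cR$. Suppose that an algorithm finds a $\delta$-minimum-norm solution with probability at least $1/2$ for every problem of dimension at most $\kappa^2$ that satisfies Conditions 1–3 with these parameters. Then it needs at least $(R/\delta)^{c\kappa^2}$ calls.*

*Proof* By scaling, take $R=2$, $\mu=1$ and $L=\kappa$. Put $d=\lfloor(\kappa/10)^2\rfloor$. Let $m$ be the largest integer with $5^{-m}>32\delta$, and put $\eta=5^{-m}/4$.

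**Claim 1.** There is a set $X\subset\frac14B\subset\mathbb R^d$ with $|X|\ge e^{md/8}$ such that distinct $a,a'\in X$ satisfy

$$\|a-a'\|\ge2\eta,\qquad\|a-a'\|_\infty\le5d^{-1/2}\|a-a'\|.\tag{11}$$

Let $\mathcal K$ be a maximal subset of $\{\pm d^{-1/2}\}^d$ with mutual distances at least one. By Lemma 2.3(iii) with $\beta=1/2$, an open unit ball about a vertex contains at most a fraction $e^{-d/8}$ of the vertices. Hence $|\mathcal K|\ge e^{d/8}$. Put
$$X=\Big\{\sum_{j=1}^m5^{-j}\xi_j:\ \xi_j\in\mathcal K\Big\}.$$
Suppose that two sequences $(\xi_j)$ first differ at the index $j$. The difference of their sums has Euclidean norm at least $5^{-j}(1-2/4)=5^{-j}/2$. Its maximum norm is at most $\frac52d^{-1/2}5^{-j}$. This proves the claim.

By (11) and Lemma 2.3(ii), each coordinate function on $X$ extends to a $5d^{-1/2}$-Lipschitz function on $\mathbb R^d$. Truncating these extensions to $[-1,1]$ gives a map $\pi:\mathbb R^d\to\mathbb R^d$ that fixes $X$.

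Let $C=B\times[0,1]\subset\mathbb R^{d+1}$. For $a\in X$ and $w=(x,t)$ define
$$b_a(w)=(\eta-\|w-(a,0)\|)_+,\qquad\phi_a(w)=\max\{-\eta,t-1\}+b_a(w),$$
$$G_aw=\big(x-\pi(x),\ \tfrac\kappa8\phi_a(w)\big).$$
For $\kappa\ge8$ the coordinates of $F=G_a-I$ are bounded below, uniformly in $a$. Their Lipschitz constants add up to at most $5\sqrt d+\kappa/4+1\le\kappa$. By Lemma 5.5, Condition 2 holds with $L=\kappa$.

**Claim 2.** Every $\delta$-minimum-norm solution lies in the open ball $U_a$ of radius $\eta$ about $(a,0)$.

We have $G_a(a,0)=0$. So a $\delta$-minimum-norm solution $w=(x,t)$ satisfies $t\le1/4+\delta\le1/2$. If $w\notin U_a$, then $\phi_a(w)=-\eta$, and the last coordinate of $q(w)$ is $t+\eta/8$. This gives $r(w)\ge\eta/8>\delta$, a contradiction.

**Claim 3.** An algorithm with $n$ calls has success probability at most $(n+1)/|X|$ when $a$ is uniform in $X$.

The balls $U_a$ are disjoint. Outside $U_a$, calls return the same values as for the operator obtained by deleting $b_a$. Fix the internal randomness and run the algorithm on that operator. Its calls and its output meet at most $n+1$ of the balls. For every other $a$ the run on $G_a$ is identical, and it fails by Claim 2.

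Consequently $n+1\ge e^{md/8}/2$. For large $\kappa$ and small $\delta/R$ we have $d\ge c\kappa^2$ and $m\ge c\ln(R/\delta)$, which proves the theorem. ∎

**Remark 5.4** Taking infinite sums in Claim 1, the zeros of $I-\pi$ contain a set of box dimension at least $d/(8\ln5)$. So the order $\kappa^2$ in Theorem 3.1(iv) is also optimal.

**Remark 5.5** Both the regularization and the access to the summands are needed in Theorem 3.1(ii). Work in $\ell_2\times\mathbb R$ with $C=B\times[0,1]$, $\eta=1/8$ and $a\in\{e_j/4:j\ge1\}$. There are now infinitely many disjoint balls $U_a$.

- For $\mu=0$, take $F=(0,\phi_a)$, which is a sum of two pseudomonotone operators.
- For $\mu=1$ and evaluations of $F$ only, take $Gw=(x-8b_a(w)a,\ \phi_a(w))$. Condition 2 holds with $L=5$, since $-8b_aa=-(1+8b_a)a+a$ and $\phi_a-t$ is bounded below.

In both cases the arguments of Claims 2 and 3 exclude every finite bound once $\delta$ is small.

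We next show that finding any approximate solution is already exponentially hard. The proof uses a hidden path, as in Hirsch et al. (1989) and Rubinstein (2016), and a randomly embedded chain, as in Carmon et al. (2020). The additional point is that every coordinate of the hard map must have Lipschitz constant $O(d^{-1/2})$. We obtain this from an explicit map of the kind studied by Lin and Sternfeld (1985).

Let $Z$ be the set of finitely supported nonnegative sequences $(z_j)_{j\ge1}$. Let $Y\subset Z$ consist of the sequences supported in two adjacent indices.

**Lemma 5.6** *There are an absolute constant $\Lambda\ge1$ and a map $\Phi:Z\to Y$ with the following properties.*

(i) *$\|\Phi z\|_1\le1$ and $\|\Phi z-\Phi z'\|_1\le\Lambda\|z-z'\|_\infty$.*

(ii) *If $n\ge0$ and $z_j=0$ for $j>n$, then $(\Phi z)_j=0$ for $j>n+2$.*

(iii) *$\|\Phi y-y\|_1\ge1/4$ for all $y\in Y$.*

*Proof* Define
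$$\psi(z)_j=\Big(z_j-\max_{|i-j|\ge2}z_i\Big)_+.$$
Two indices at distance at least two cannot both carry a positive entry, so $\psi$ maps $Z$ into $Y$. It fixes $Y$ and satisfies $0\le\psi(z)\le z$. Since $\psi(z)-\psi(z')$ has at most four nonzero entries, $\|\psi(z)-\psi(z')\|_1\le8\|z-z'\|_\infty$.

Put $\omega(s)=e_1$ for $s\le1$, and $\omega(j+t)=(1-t)e_j+te_{j+1}$ for integers $j\ge1$ and $t\in[0,1]$. Every nonzero $y\in Y$ has a unique representation $y=\lambda\omega(s)$ with $\lambda=\|y\|_1$ and $s\ge1$. We have

$$\min\{|s-s'|,1\}\le\|\omega(s)-\omega(s')\|_1\le2\min\{|s-s'|,1\},\tag{12}$$

where the left inequality is for $s,s'\ge1$ and the right one is for all $s,s'$.

Let $\alpha$ increase linearly from $0$ to $1$ on $[\frac14,\frac12]$, and let $\chi$ increase linearly from $-2$ to $2$ on $[\frac12,\frac34]$. Extend both continuously by constants. Define
$$g(\lambda\omega(s))=(1-\alpha(\lambda))e_1+\alpha(\lambda)\,\omega(s+\chi(\lambda)),\qquad g(0)=e_1,\qquad\Phi=\psi\circ g\circ\psi.$$

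*i.* The norm bound is clear. Let $y=\lambda\omega(s)$ and $y'=\lambda'\omega(s')$ with $\lambda\le\lambda'$, and put $\Delta=\|y-y'\|_1\ge\lambda'-\lambda$. If $\lambda\le1/4$, then $\|g(y)-g(y')\|_1\le2\alpha(\lambda')\le8\Delta$. Otherwise $\|\omega(s)-\omega(s')\|_1\le2\Delta/\lambda'\le8\Delta$, and (12) gives
$$\|g(y)-g(y')\|_1\le2|\alpha(\lambda)-\alpha(\lambda')|+16\Delta+2|\chi(\lambda)-\chi(\lambda')|\le56\Delta.$$
So $\Lambda=8\cdot56\cdot8$ is admissible.

*ii.* This holds because $\psi$ does not enlarge supports and $\chi\le2$.

*iii.* Let $y=\lambda\omega(s)$. There are three cases.

- If $\lambda\le\frac14$, or $\frac12\le\lambda\le\frac34$, or $\frac14\le\lambda\le\frac12$ and $s\le3$, then $g(y)\in Y$. Hence $\|\Phi y\|_1=1\ge\lambda+\frac14$.
- If $\frac14\le\lambda\le\frac12$ and $s>3$, then $\Phi y$ is supported below $s-1$ and $y$ is supported above $s-1$.
- If $\lambda\ge\frac34$, then $\Phi y=\omega(s+2)$, whose support is disjoint from that of $y$.

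In the last two cases $\|\Phi y-y\|_1\ge\lambda\ge1/4$. ∎

**Theorem 5.4** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$. Suppose that an algorithm finds $x\in C$ with $\operatorname{gap}(x)\le\varepsilon LR^2$, with probability at least $1/2$, for every problem of dimension at most $\varepsilon^{-2}$ that satisfies Conditions 1 and 2. Then it needs at least $\exp(c\varepsilon^{-2})$ calls.*

*Proof* Put $\beta=1/(12\Lambda)$ and $d=\lfloor(\beta^2/(3\Lambda\varepsilon))^2\rfloor$. Take $C=B\subset\mathbb R^d$ and $R=1$. Suppose that the algorithm makes $n$ calls, and put $N=2n+2$.

Let $v_1,\dots,v_{N+2}$ be independent and uniform on $\{\pm d^{-1/2}\}^d$. Define $z(x)\in Z$ by
$$z(x)_j=(\langle P_Bx,v_j\rangle-\beta)_+\quad(j\le N),\qquad z(x)_j=0\quad(j>N),$$
and put
$$Vx=\sum_j(\Phi z(x))_j\,v_j,\qquad F=I-V.$$
By Lemma 5.6(i), $V$ takes values in $B$, and each of its coordinates is $\Lambda d^{-1/2}$-Lipschitz. Apply Lemma 5.5 to $-V$ and take $I$ as one more summand. Condition 2 then holds with $L=1+\Lambda\sqrt d\le2\Lambda\sqrt d$, so $\varepsilon LR^2<\beta^2$.

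Let $\Omega_1$ be the event that $|\langle v_i,v_j\rangle|\le\beta$ for all $i<j\le N$.

**Claim 1.** On $\Omega_1$, if $x\in B$ and $z(x)_j=0$ for $j>2n$, then $\operatorname{gap}(x)\ge\beta^2$.

The sequence $y=\Phi z(x)\in Y$ is supported in $\{1,\dots,N\}$, and $\|y\|_1\le1$. Hence $|\langle Vx,v_j\rangle-y_j|\le\beta$ for $j\le N$. As $y_j\ge0$, it follows that $\|z(x)-y\|_\infty\le\|x-Vx\|+2\beta$. By Lemma 5.6,
$$\tfrac14\le\|\Phi y-y\|_1=\|\Phi y-\Phi z(x)\|_1\le\Lambda(\|x-Vx\|+2\beta).$$
Thus $\|x-Vx\|\ge\beta$. Since $Vx\in C$, we get $\operatorname{gap}(x)\ge\|x-Vx\|^2\ge\beta^2$.

**Claim 2.** The algorithm succeeds with probability at most $2N^2e^{-\beta^2d/2}$.

Fix its internal randomness. Consider a modified run in which the $t$-th call, at $x_t$, is answered after setting the entries of $z(x_t)$ beyond the index $2(t-1)$ to zero. Let $x_{n+1}$ be the output. By Lemma 5.6(ii) and induction, $x_t$ depends only on $v_1,\dots,v_{2(t-1)}$.

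Let $\Omega_2$ be the event that $\langle P_Bx_t,v_j\rangle\le\beta$ whenever $t\le n+1$ and $2(t-1)<j\le N$. By Lemma 2.3(iii) and a union bound, $\Omega_1\cap\Omega_2$ fails with probability at most $2N^2e^{-\beta^2d/2}$.

On $\Omega_2$ the deleted entries are already zero. So the modified run is the true run, and $z(x_{n+1})_j=0$ for $j>2n$. On $\Omega_1\cap\Omega_2$ the algorithm therefore fails by Claim 1.

A success probability of $1/2$ now forces $2n+2\ge\frac12e^{\beta^2d/4}$. For small $\varepsilon$ we have $d\ge c\varepsilon^{-2}$, which completes the proof. ∎

## 6 Illustrations

**Example 1** In the Nash–Cournot model, firm $j$ supplies $x_j$ at a convex cost $f_j(x_j)$, and the price is $p(s)$ with $s=\sum_jx_j$. The equilibrium operator is
$$Fx=\big(f_j'(x_j)\big)_j+p(s)\,(-1,\dots,-1)+(-p'(s))\,x.$$
If $p>0$ and $p'<0$, each of the three terms is pseudomonotone. No concavity of the price or of the revenue is needed for this.

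Suppose that these assumptions hold, and that the three terms are Lipschitz, on a neighbourhood $C+d_0B$ of a bounded feasible set. Then Theorems 3.1 and 4.2 apply by Remark 3.2. The number of firms enters the bounds only through $L$, $R$ and $d_0$.

**Example 2** Theorem 3.1(i) reaches every solution. For gradient operators it therefore reaches the global minimizers of the regularized objective.

**Corollary 6.1** *Let Condition 1 hold and let $0<\varepsilon\le1$. Let $f=f_1+\dots+f_k$, where each $f_i:H\to\mathbb R$ is pseudoconvex with $L_i$-Lipschitz gradient, and put $L=\sum_iL_i>0$. With $\exp(c\varepsilon^{-2}\ln(2/\varepsilon))$ calls, projections and values of $f$, one finds with probability at least $0.95$ a point $w\in C$ such that*
$$f(w)\le\min_Cf+\varepsilon LR^2.$$

*Proof* A differentiable pseudoconvex function is quasiconvex and has a pseudomonotone gradient, see Karamardian and Schaible (1990). So $F=\nabla f$ satisfies Condition 2, and $f$ is weakly lower semicontinuous.

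Take $\mu=\varepsilon L$ and $\delta=\sqrt\varepsilon R/2$. The function $f_\mu=f+\frac\mu2\|\cdot\|^2$ has a minimizer $z$ on $C$, and $z\in S_\mu$. With probability at least $0.95$, some run of Algorithm 3.1 ends at a point $x$ with $\|x-z\|\le\delta$.

The point $w=P_C(x-Gx/(2L))$ minimizes $\langle Gx,\cdot-x\rangle+L\|\cdot-x\|^2$ on $C$. Since $G=\nabla f_\mu$ is $2L$-Lipschitz,
$$f_\mu(w)\le f_\mu(x)+\langle Gx,z-x\rangle+L\|z-x\|^2\le f_\mu(z)+2L\delta^2.$$
Hence $f(w)\le\min_Cf+\mu R^2/2+2L\delta^2=\min_Cf+\varepsilon LR^2$. It remains to form $w$ for every end point and keep the one with the least value of $f$. ∎

By Remark 3.2, the corollary covers the sum-of-ratios problem
$$\min_{x\in C}\ \sum_{i=1}^k\frac{x^TM_ix+a_i^Tx+\alpha_i}{b_i^Tx+\beta_i}$$
in $\mathbb R^n$, when the $M_i$ are positive semidefinite and the denominators are positive on $C+d_0B$. The scheme of Depetrini and Locatelli (2011) gives a relative error for a fixed number of linear ratios. Here the error is additive, and for fixed $\varepsilon$ the number of calls is independent of both the number of ratios and the number of variables.
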